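# A Short Proof of the Accuracy of Signal Injection-based Position Estimation in Interior Permanent Magnet Synchronous Motors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rotor angle of an interior permanent magnet synchronous motor (IPMSM) can be read, modulo $\pi$, from the current ripple caused by a probing voltage of period $\varepsilon$. Yi, Vukosavić, Ortega, Stanković and Zhang estimate the ripple amplitude with a gradient filter of gain $\gamma>\gamma^\star/\varepsilon$, and state that the asymptotic error is $\mathcal O(\varepsilon)$. The known proof combines second-order averaging, Taylor expansions and a converse Lyapunov theorem. This note replaces them with two integrations. We assume that currents, speed, load and control are bounded and that the control is Lipschitz in time, uniformly in $\varepsilon$; the last condition is implicit in the original argument. The resulting bound is explicit and holds for every $\gamma>0$. It is $\mathcal O(\varepsilon)$ with a constant that depends on $\gamma\varepsilon$, and an example shows that this dependence cannot be removed. The same approach gives the $\mathcal O(\varepsilon^{1/2})$ accuracy of conventional high-pass/low-pass filtering.

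## Nomenclature

| Symbol | Meaning |
|---|---|
| $i=\mathrm{col}(i_\alpha,i_\beta)$ | Stator current in the stationary frame |
| $v^C$ | Control voltage |
| $\theta,\ \omega$ | Rotor flux angle and angular velocity |
| $R_s,\ L_d,\ L_q$ | Stator resistance and inductances, all positive |
| $n_p,\ \Phi,\ J,\ f,\ T_L$ | Pole pairs, magnet flux, inertia, friction constant, load torque |
| $V_h,\ \omega_h,\ \varepsilon=2\pi/\omega_h$ | Amplitude, angular frequency and period of the injection |
| $\sigma$ | $V_h/2\pi$ |
| $y_v$ | Virtual output |
| $e_1,\ \mathcal J$ | $\mathrm{col}(1,0)$ and the matrix of rotation by $\pi/2$ |

## 1 Introduction

At low speed the back-emf of a motor says little about the rotor angle. Sensorless drives therefore add a high-frequency voltage to the control and infer the angle from the resulting current ripple [7]. Jebai et al. [4] justified this practice by second-order averaging. Combes et al. [3] developed the idea into a general theory, in which the ripple amplitude is called a *virtual output*.

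On this basis Yi et al. [1] studied two estimators for the IPMSM. They obtained the accuracy $\mathcal O(\varepsilon^{1/2})$ for conventional linear time invariant (LTI) filtering [1, Proposition 1]. Their main result is the accuracy $\mathcal O(\varepsilon)$ of a gradient estimator [1, Proposition 2]. Its proof is outlined in [1], and the fullest version that we know is [2, Proposition 3]; see also [5]. It has three stages.

1. The motor is compared with a motor that receives no injection, using second-order averaging [6]. Extending the comparison to all times takes a stability hypothesis and a further argument [3, Theorem 1 and Lemma 2].
2. Taylor expansions of the slow signals turn the filtered current into a linear regression.
3. Persistency of excitation, a change of time scale, a converse Lyapunov theorem and a perturbation lemma bound the error.

The first filter of the estimator, however, sees only the last two periods of the current. On such a window it suffices to freeze the coefficients of the current equation and integrate, so the second motor is never needed. The error equation then has a scalar coefficient and can also be integrated directly.

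This note contains the following results, all under the boundedness and Lipschitz conditions of Assumption 1.

- A self-contained proof of the main result of [1], with an explicit constant that depends on $\gamma\varepsilon$. The whole proof is Lemma 1 followed by Proposition 2.
- A proof of the result on LTI filtering from the same lemma.
- A clarification of the condition $\gamma>\gamma^\star/\varepsilon$. The statement in [1] does not say how its constant depends on the gain. If it is read as asserting one constant for all such gains, it is false. We give a counterexample, and we show that such a constant does exist at the instants $t=n\varepsilon$.

Several ingredients are borrowed. The delay-minus-mean filter, and the cancellation of first-order terms in it, are due to [3]. The gradient estimator comes from [1, 2, 5]. Bounding a functional that annihilates polynomials by its action on a remainder is the classical idea behind Peano's kernel theorem. Summing a contraction over successive intervals is also standard, and is used for another purpose in the appendix of [3]. The simplification consists in applying these devices directly to the true trajectory.

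Section 2 gives the model and the assumptions. Section 3 decomposes the current and treats the conventional method. Section 4 proves the main result and discusses the gain, and Section 5 concludes.

## 2 Model and Problem Formulation

We use the model of [1], with the probing signal on the $\alpha$-axis:

$$
\begin{aligned}
L(\theta)\frac{di}{dt}&=F(i,\theta,\omega)+v^C+V_h\sin(\omega_ht)\,e_1,\\
\dot\theta&=n_p\omega,\\
J\dot\omega&=n_p\Phi(i_\beta\cos\theta-i_\alpha\sin\theta)-f\omega-T_L .
\end{aligned}\tag{1}
$$

Here $L_0=\frac12(L_d+L_q)$, $L_1=\frac12(L_d-L_q)$ and

$$
L(\theta)=L_0I+L_1Q(\theta),\qquad
Q(\theta)=\begin{bmatrix}\cos2\theta&\sin2\theta\\ \sin2\theta&-\cos2\theta\end{bmatrix},
$$

$$
F=\big(2n_p\omega L_1Q(\theta)\mathcal J-R_sI\big)i+n_p\omega\Phi\begin{bmatrix}\sin\theta\\-\cos\theta\end{bmatrix}.
$$

The amplitude $V_h>0$ is fixed, and $\varepsilon$ ranges over an interval $(0,\varepsilon_0]$.

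**Assumption 1.** On $t\ge0$ the signals $i$, $\omega$, $T_L$ and $v^C$ are bounded, and $v^C$ is Lipschitz. The bounds and the Lipschitz constant are independent of $\varepsilon$ and of the estimator gains.

**Problem Formulation.** From the measurement of $i$, estimate the virtual output

$$
y_v:=L^{-1}(\theta)e_1=\frac1{L_dL_q}\begin{bmatrix}L_0-L_1\cos2\theta\\-L_1\sin2\theta\end{bmatrix},
$$

and bound the asymptotic error in terms of $\varepsilon$.

When $L_d\ne L_q$, any estimate $\hat y$ of $y_v$ gives an estimate of the angle. Put $\zeta(y):=(L_0e_1-L_dL_q\,y)/L_1$, so that $\zeta(y_v)=\mathrm{col}(\cos2\theta,\sin2\theta)$. Let $\hat\theta:=\frac12\arg\zeta(\hat y)$, with $\arg 0$ arbitrary. This is the two-argument form of the arctangent formula of [1]. A vector at distance $\delta$ from a unit vector makes with it an angle of at most $\arcsin\delta$ if $\delta<1$, and hence of at most $\pi\delta$ in all cases. Therefore

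$$
\operatorname{dist}(\hat\theta-\theta,\ \pi\mathbb Z)\le\frac{\pi L_dL_q}{2|L_1|}\,|\hat y-y_v|.\tag{2}
$$

Two remarks relate Assumption 1 to the hypotheses of [1].

**R1** A bound on $\dot v^C$ is listed in [1, Proposition 1]. In [1, Proposition 2] it is implicit: the Taylor step needs a uniformly bounded second-order remainder for the slow current (see the proof of [3, Proposition 1]). Some condition of this kind is necessary. The bounded control $v^C=-V_h\sin(\omega_ht)e_1$ cancels the injection, and an unloaded motor at rest then has $i\equiv0$ whatever its angle.

**R2** For smooth controllers the condition follows from boundedness of the states and the load. Let $\dot\eta=P(\eta,i,t)$ and $v^C=U(\eta,i,t)$, where $P$ and $U$ are independent of $\varepsilon$, and are bounded and Lipschitz for $(\eta,i)$ in bounded sets and $t\ge0$. Then $\dot\eta$ and $di/dt$ are bounded, so $v^C$ is Lipschitz in time.

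## 3 Local Decomposition and Analysis of the Conventional Method

### 3.1 Decomposition of the Current

Let $S(t):=-\sigma\cos\omega_ht$, so that $\varepsilon\dot S=V_h\sin\omega_ht$. The first equation of (1) becomes

$$
\frac{di}{dt}=g+\varepsilon\dot S\,y_v,\qquad g:=L^{-1}(\theta)\,(F+v^C).\tag{3}
$$

By Assumption 1 and (1), the signals $i,\theta,\omega,v^C$ are Lipschitz in time, uniformly in $\varepsilon$. Both $g$ and $y_v$ are smooth functions of these signals and are periodic in $\theta$, the only one that may be unbounded. Hence they have Lipschitz constants $\ell_g$ and $\ell_v$ in time that are independent of $\varepsilon$. Set

$$
K:=\ell_g+V_h\ell_v .
$$

**Lemma 1.** *Under Assumption 1, for each $t\ge0$ there is an affine function $A_t$ such that, for all $\tau\ge0$,*

$$
i(\tau)=A_t(\tau)+\varepsilon S(\tau)\,y_v(t)+\rho_t(\tau),\qquad|\rho_t(\tau)|\le\frac K2(\tau-t)^2.\tag{4}
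$$

*Proof.* Take $A_t(\tau):=i(t)-\varepsilon S(t)y_v(t)+(\tau-t)g(t)$ and define $\rho_t$ by the equality in (4). Then $\rho_t(t)=0$, and (3) gives

$$
|\rho_t'(\tau)|=\big|g(\tau)-g(t)+\varepsilon\dot S(\tau)\big(y_v(\tau)-y_v(t)\big)\big|\le K|\tau-t|.
$$

Integrate from $t$ to $\tau$. ∎

### 3.2 Accuracy of the Conventional Method

This subsection is not needed for the main result. The conventional estimate of $y_v$ is

$$
\hat y_c:=\frac{2\omega_h}{V_h}\,\mathtt{LPF}\big[\sin(\omega_ht)\,\mathtt{HPF}[i]\big],\qquad
\mathtt{HPF}(s)=\frac{2s^2}{(s+\omega_h)^2},\quad \mathtt{LPF}(s)=\frac{\lambda}{s+\lambda}.
$$

**Proposition 1.** *Under Assumption 1 there is a constant $C$, independent of $\varepsilon$ and of $\lambda>0$, such that*

$$
\limsup_{t\to\infty}|\hat y_c(t)-y_v(t)|\le C(1+\lambda)\varepsilon+\frac{\ell_v}\lambda .
$$

*For $\lambda=\max\{\sqrt{\omega_h\omega_\star},1\}$ with fixed $\omega_\star>0$, the error is $\mathcal O(\varepsilon^{1/2})$. For $\omega\equiv0$ and $\lambda=1$, it is $\mathcal O(\varepsilon)$. If $L_d\neq L_q$, the angle error modulo $\pi$ has the same orders.*

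*Proof.* Extend $g$ and $y_v$ to negative times by their values at $0$, and extend $i$ by (3). Then (4) holds for all real $\tau$. Up to an exponentially decaying term,

$$
\mathtt{HPF}[i](t)=2i(t)+\int_0^\infty k(u)\,i(t-u)\,du,\qquad k(u)=(2\omega_h^2u-4\omega_h)e^{-\omega_hu}.
$$

Apply this operator to the three terms of (4). It annihilates $A_t$, because $\mathtt{HPF}$ has a double zero at the origin. It maps $\varepsilon S$ to $(V_h/\omega_h)\sin\omega_ht$, because $\mathtt{HPF}(j\omega_h)=j$. Its value on $\rho_t$ at time $t$ has norm at most $10K/\omega_h^2$, because $\int_0^\infty u^2|k(u)|\,du\le20/\omega_h^2$. Consequently

$$
\dot{\hat y}_c=\lambda\big[-\hat y_c+(1-\cos2\omega_ht)\,y_v+w\big],\qquad\limsup_{t\to\infty}|w|\le\frac{20K}{V_h\omega_h}.
$$

With $q:=\frac{\lambda}{2\omega_h}\sin2\omega_ht$ and $z:=\hat y_c-y_v+qy_v$, this reads

$$
\dot z=-\lambda z+\lambda(qy_v+w)-(1-q)\dot y_v .
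$$

It follows that

$$
\limsup_{t\to\infty}|z|\le\frac{\lambda\sup|y_v|}{2\omega_h}+\frac{20K}{V_h\omega_h}+\frac{\ell_v}{\lambda}+\frac{\ell_v}{2\omega_h}.
$$

Since $|\hat y_c-y_v|\le|z|+\lambda|y_v|/(2\omega_h)$, the stated bound follows. At standstill we may take $\ell_v=0$. The claim on the angle follows from (2). ∎

## 4 Analysis of the Gradient Estimation Method

### 4.1 Main Result

The estimator of [1], written there as $\mathcal G_{\mathtt{grad}}\circ G_d$ with $d=\varepsilon$, is

$$
Y_f(t)=i(t-\varepsilon)-\frac1{2\varepsilon}\int_{t-2\varepsilon}^{t}i(\tau)\,d\tau,\qquad
\dot{\hat y}_v=\gamma S\Big(\frac{Y_f}{\varepsilon}-S\hat y_v\Big).\tag{5}
$$

We consider it for $t\ge2\varepsilon$ with $\hat y_v(2\varepsilon)$ arbitrary, which covers every initialization. Define

$$
\tilde y:=\hat y_v-y_v,\qquad\kappa:=\gamma\int_0^\varepsilon S^2(\tau)\,d\tau=\frac{\sigma^2}{2}\gamma\varepsilon,\qquad B:=\frac{7K}{3\sigma}+\frac{\ell_v}{\kappa}.
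$$

**Proposition 2.** *Under Assumption 1, for every $\gamma>0$,*

$$
\limsup_{t\to\infty}|\hat y_v(t)-y_v(t)|\le(1+\kappa)B\,\varepsilon.\tag{6}
$$

*The factor $(1+\kappa)B$ depends on $\gamma$ and $\varepsilon$ only through $\gamma\varepsilon$. In particular, for any $0<\gamma^\star\le\Gamma$, the error is $\mathcal O(\varepsilon)$ uniformly over $\gamma^\star/\varepsilon\le\gamma\le\Gamma/\varepsilon$. If $L_d\ne L_q$, so is the angle error modulo $\pi$.*

The idea is that the first filter in (5) keeps only the ripple term of (4), while the second contracts the error by a fixed factor in each period.

*Proof.* An affine function takes its mean value at the midpoint of an interval, and $S$ is $\varepsilon$-periodic with zero mean. Substituting (4) in (5) therefore gives

$$
\frac{Y_f(t)}{\varepsilon}=S(t)y_v(t)+r(t),\qquad
|r(t)|\le\frac K{2\varepsilon}\Big(\varepsilon^2+\frac1{2\varepsilon}\int_0^{2\varepsilon}u^2du\Big)=\frac76K\varepsilon.\tag{7}
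$$

Hence

$$
\dot{\tilde y}=-\gamma S^2\tilde y+\Delta,\qquad \Delta:=\gamma Sr-\dot y_v,\qquad|\Delta|\le\frac76K\sigma\gamma\varepsilon+\ell_v=\kappa B.\tag{8}
$$

The transition factor $\exp(-\gamma\int_\tau^tS^2)$ of (8) is at most $1$ for $\tau\le t$, and equals $e^{-\kappa}$ over one period. By variation of constants,

$$
|\tilde y(t+\varepsilon)|\le e^{-\kappa}|\tilde y(t)|+\kappa B\varepsilon .
$$

Iterating from $t\in[2\varepsilon,3\varepsilon]$ and using $e^\kappa\ge1+\kappa$, we obtain

$$
\limsup_{t\to\infty}|\tilde y(t)|\le\frac{\kappa B\varepsilon}{1-e^{-\kappa}}\le(1+\kappa)B\varepsilon .
$$

The claim on the angle follows from (2). ∎

**R3** The threshold $\gamma^\star$ of [1] can be any positive number. No lower bound on $\omega_h$ is needed beyond the validity of Assumption 1, and the closed loop need not have a stable equilibrium.

### 4.2 Choice of the Gain

The constant in (6) grows with $\gamma\varepsilon$. The next result shows that some growth is unavoidable, and that it disappears if the estimate is read once per period.

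**Proposition 3.**

*(i) Under Assumption 1, for every $\gamma>0$ and along the integers $n$,*

$$
\limsup_{n\to\infty}|\tilde y(n\varepsilon)|\le14B\varepsilon .
$$

*For any $\gamma^\star>0$, this is $\mathcal O(\varepsilon)$ uniformly over all $\gamma>\gamma^\star/\varepsilon$.*

*(ii) There are a family of solutions of (1) satisfying Assumption 1 and a constant $c>0$ such that, whenever $\kappa\ge\pi$ and $\omega_h\ge14R_s/L_d$,*

$$
\limsup_{t\to\infty}|\tilde y(t)|\ge c\,\kappa^{1/3}\varepsilon .
$$

*Proof.* (i) On $[n\varepsilon-\varepsilon/6,\,n\varepsilon]$ we have $|S|\ge\sigma/2$. So the integral of $\gamma S^2$ over this interval is at least $\kappa/12$, and there, by (7),

$$
|\Delta|\le\gamma S^2\Big(\frac{7K\varepsilon}{3\sigma}+\frac{4\ell_v}{\gamma\sigma^2}\Big)\le2B\varepsilon\,\gamma S^2 .
$$

Since $\int_{t_0}^t\gamma S^2(\tau)\exp(-\gamma\int_\tau^tS^2)\,d\tau\le1$, variation of constants in (8) gives

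$$
|\tilde y(n\varepsilon)|\le e^{-\kappa/12}\,|\tilde y(n\varepsilon-\varepsilon/6)|+2B\varepsilon .
$$

Now apply (6) and $(1+\kappa)e^{-\kappa/12}\le12$.

(ii) Let $v^C=0$, $T_L=0$ and $Z^2:=R_s^2+L_d^2\omega_h^2$. Substitution shows that (1) has the solution $\theta=\omega=i_\beta=0$,

$$
i_\alpha=\varepsilon\,(aS+b\sigma\sin\omega_ht),\qquad a:=\frac{L_d\omega_h^2}{Z^2},\quad b:=\frac{R_s\omega_h}{Z^2}.
$$

Assumption 1 holds because $|i_\alpha|\le V_h/R_s$. The current is $\varepsilon$-periodic with zero mean, so $Y_f=i$.

Put $z:=\hat y_{v1}-a$ and $\mu:=\kappa/\pi\ge1$. For any integer $n\ge2$, use the phase $\varphi:=\omega_ht-2\pi n-\pi/2$. Then (5) becomes

$$
\frac{dz}{d\varphi}=-\mu z\sin^2\varphi+\mu b\sin\varphi\cos\varphi .
$$

Let $h:=\mu^{-1/3}\le1$, and let $M$ be the maximum of $|z|$ over $0\le\varphi\le h$. Integrating, and using $\sin h\ge5h/6$, we get

$$
\frac{b\mu^{1/3}}3\le\frac{\mu b\sin^2h}{2}=z(h)-z(0)+\mu\int_0^hz\sin^2\varphi\,d\varphi\le2M+\frac M3 .
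$$

Thus $|z|$ is at least $b\mu^{1/3}/7$ somewhere in every period. Moreover $y_{v1}=1/L_d$ and $|a-1/L_d|=R_s^2/(L_dZ^2)$. Hence

$$
\limsup_{t\to\infty}|\tilde y(t)|\ge\frac{R_s}{Z^2}\Big(\frac{\omega_h\mu^{1/3}}7-\frac{R_s}{L_d}\Big)\ge\frac{R_s\,\mu^{1/3}}{28L_d^2\,\omega_h},
$$

where the last step uses $R_s/L_d\le\omega_h/14$ and $Z^2\le2L_d^2\omega_h^2$. The right-hand side is a positive constant times $\kappa^{1/3}\varepsilon$. ∎

These results have two consequences for tuning.

**D1** Consider a rule $\gamma(\varepsilon)>\gamma^\star/\varepsilon$. It gives $\limsup_{t\to\infty}|\tilde y(t)|=\mathcal O(\varepsilon)$ for every family satisfying Assumption 1 if and only if $\gamma\varepsilon$ stays bounded as $\varepsilon\to0$. Proposition 2 therefore covers every such rule for which the conclusion of [1, Proposition 2] is true. For $\gamma=\varepsilon^{-2}$, the error in the example is at least of order $\varepsilon^{2/3}$.

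**D2** A large gain speeds up the transient, which shrinks by $e^{-\kappa}$ per period, but it can produce peaks near the zeros of $S$. By Proposition 3(i), sampling at $t=n\varepsilon$ avoids them.

**R4** The dependence on $\gamma\varepsilon$ is present, though not displayed, in the earlier arguments. The error equation in [1] counts a term $\gamma S\,\mathcal O(\varepsilon^2)$ as $\mathcal O(\varepsilon)$. After the change of time scale in [2], the regressor has period $\gamma\varepsilon$, and the stability constants depend on this period.

## 5 Conclusion

For bounded trajectories and a control that is Lipschitz in time, both uniformly in $\varepsilon$, the $\mathcal O(\varepsilon)$ accuracy of the estimator of [1] follows from two integrations: of the current equation over two periods, and of the error equation over one. Neither averaging theory nor a Lyapunov function is needed. The constant is explicit and necessarily depends on $\gamma\varepsilon$. The analysis concerns the unsaturated model (1) with exact current measurements, and does not address noise or inverter effects.

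## References

Statement numbers refer to the arXiv versions.

[1] B. Yi, S. N. Vukosavić, R. Ortega, A. M. Stanković and W. Zhang, "A new signal injection-based method for estimation of position in interior permanent magnet synchronous motors," *IET Power Electronics*, 13(9), pp. 1865–1874, 2020. arXiv:1902.02430.

[2] B. Yi, R. Ortega, H. Siguerdidjane, J. E. Machado and W. Zhang, "On generation of virtual outputs via signal injection: Application to observer design for electromechanical systems," *European Journal of Control*, 54, pp. 129–139, 2020. arXiv:1807.10178.

[3] P. Combes, A. K. Jebai, F. Malrait, P. Martin and P. Rouchon, "Adding virtual measurements by signal injection," *American Control Conference*, pp. 999–1005, 2016. arXiv:1510.00338.

[4] A. K. Jebai, F. Malrait, P. Martin and P. Rouchon, "Signal injection and averaging for position estimation of permanent-magnet synchronous motors," *IEEE Conference on Decision and Control*, pp. 7608–7613, 2012. arXiv:1203.5672.

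[5] B. Yi, R. Ortega, H. Siguerdidjane and W. Zhang, "An adaptive observer for sensorless control of the levitated ball using signal injection," 2018. arXiv:1804.02697.

[6] J. A. Sanders, F. Verhulst and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed., Springer, 2007.

[7] P. Jansen and R. Lorenz, "Transducerless position and velocity estimation in induction and salient AC machines," *IEEE Trans. Industry Applications*, 31, pp. 240–247, 1995.
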